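\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\rmax}{r_{max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Notes on the runtime of relative entropy coding\\ with unimodal density ratios in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Relative entropy coding communicates an exact sample from a target $Q$ to a receiver who knows only a proposal $P$, ideally with about $\KL[Q\|P]$ nats.
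On the real line, A* sampling runs in time $\mathcal{O}(D_\infty[Q\|P])$ whenever $dQ/dP$ is unimodal.
Here we determine what unimodality allows in dimension $d$, for any coding algorithm.
We take $P$ uniform on the cube, and let the encoder call one oracle that evaluates the density ratio and another that draws private samples from $Q$.
We prove that a logarithmic excess over $\KL[Q\|P]$ requires $\exp(\Omega(\sqrt d))$ calls, and that $(D_\infty[Q\|P]+1)\exp(\mathcal{O}(\sqrt d\log^2 d))$ calls suffice.
We also prove that every polynomial-time coder wastes $\Omega(d/\log^2 d)$ nats on some targets, so an overhead of nearly a constant per dimension is unavoidable.
The lower bounds are unconditional, allow arbitrary decoders, and hold for targets that are easy to sample.
\end{abstract}

\section*{Introduction \& Related Work}

\textbf{Introduction:}
Markou \cite{markou} proved that A* sampling \cite{maddison} has runtime linear in $D_\infty[Q\|P]$ for unimodal density ratios on $\R$.
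The coders built on this property are applied to one coordinate at a time, and pay an overhead for each coordinate \cite{grc}.
We ask whether a fast multivariate coder could remove this overhead.

Our main result, Theorem \ref{thm:lower}, shows that none can.
Write $\Delta$ for the excess codelength over $\KL[Q\|P]$ and $T$ for the number of oracle calls.
For $4\log d\le\Delta\le cd/\log^2d$, the theorem gives targets on which
\[
\E[T]\ \ge\ \exp\big(c\sqrt{d/\Delta}\big).
\]
Theorem \ref{thm:upper} shows that both ends of this trade-off are tight up to logarithmic factors in $\Delta$ and $\log\E[T]$, with the same linear dependence on $D_\infty$ as in \cite{markou}.

The lower bound counts only oracle calls, so it also bounds running time.
The upper bounds make no claim about the computation between calls, and we do not match the lower bound at intermediate $\Delta$.
The hard targets have divergence polynomial in $d$, and we have not optimised the degree or any constant.

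\textbf{Related work:}
Logarithmic excess is always achievable if runtime is ignored \cite{harsha,li}.
For unimodal ratios on $\R$, A* coding \cite{astarcoding} was followed by greedy coders with runtime $\mathcal{O}(\KL)$ \cite{grc,gprs}.
Multivariate versions for quasiconcave ratios are discussed in \cite[Section 5.2]{thesis}.
Agustsson and Theis \cite{agustsson} rule out fast coders for general targets if $\mathrm{RP}\ne\mathrm{NP}$, using targets that are hard to sample.
Goc and Flamich \cite{goc} bound the number of proposals used by causal rejection samplers.
We know of no earlier superpolynomial bound that covers all codes for unimodal ratios.

Our hard targets are built from the random polytopes of Nazarov \cite{nazarov}.
Such polytopes underlie the $\exp(\Omega(\sqrt d))$ bound for learning convex sets in Gaussian space \cite{kos}.
Our upper bound uses slice sampling \cite{neal}, Caffarelli's maximum principle method \cite{caffarelli}, Eldan's stochastic localisation \cite{eldan} and the heat flow map of Kim and Milman \cite{kimmilman}.
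It also uses low-degree Hermite approximation, as in \cite{kos,bklearn}.

\section*{Proof of the lower bound on the runtime}

Logarithms are natural, $c$ and $C$ denote positive absolute constants, and $B^n$ is the Euclidean unit ball of $\R^n$.

\begin{assumption}[Uniform proposal, unimodal ratio]\label{ass}
The proposal $P$ is uniform on $[0,1]^d$.
The ratio $r=dQ/dP$ has finite supremum $\rmax$, and the superlevel sets $S(\gamma)=\{x: r(x)\ge\gamma\rmax\}$ are convex.
We write $D_\infty=\log\rmax$, $\KL=\KL[Q\|P]$ and $w(\gamma)=P(S(\gamma))$.
\end{assumption}

For $d=1$ this is the setting to which \cite{markou} reduces, and $w$ is the width function used there.

\begin{definition}[Code, redundancy, runtime]
The encoder and decoder share randomness that is independent of $Q$.
For each value of it, the decoder is a map from a prefix-free set of binary messages to $[0,1]^d$.
The encoder has private randomness and is given an integer $D\ge D_\infty$.
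In one \emph{call}, it either evaluates $r(x)/\rmax$ at a point of its choice or obtains a fresh private sample from $Q$.
After $T$ calls it sends a message $\mathsf m$, whose decoding must have law exactly $Q$.
The \emph{redundancy} is $\Delta=\E|\mathsf m|-\KL$, where $|\mathsf m|$ is the length in nats.
\end{definition}

The hard target is uniform on a convex body with $m$ blocks of coordinates, each squeezed to its own random scale.
Hidden facets force the encoder to use a codeword with close neighbours at every one of these scales.
A short codebook can offer such neighbours at only a few scales, so the message must in effect name the scales.

\begin{definition}[Parameters]
Let $d=mn$, where $m\ge4$ and $m\log m\le cd/\log^2d$ for a sufficiently small $c$.
Set
\[
H=1+\log m,\quad \theta_0=e^{-30},\quad \theta=\frac{\theta_0}{\sqrt H},\quad \beta=\theta\sqrt n,\quad t^2=\frac n\beta,\quad \lambda=\frac\beta{1000},\quad u_0=1-\frac1{t^2}.
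\]
\end{definition}

Thus $t^2\theta^2=\beta$ and $t^2\le C\sqrt{d\log d}$.
By the choice of $c$, we may assume that $d$, $t$ and $\lambda/\log d$ exceed any fixed constant.
Terms written $o(1)$ tend to zero as $d\to\infty$, uniformly in $m$.

\begin{definition}[The hidden body]
For $j\le i\le m$ let $\alpha_{ij}=1/(H(i-j+1))$.
Every row sum and column sum of $\alpha$ is at most $1$.
For $z=(z_1,\dots,z_m)\in(\R^n)^m$ define the affine maps
\[
E_i(z)=\Big(\sqrt{\alpha_{i1}}\,z_1,\dots,\sqrt{\alpha_{ii}}\,z_i,\ \big(1-\textstyle\sum_{j\le i}\alpha_{ij}\big)^{1/2}\Big)\in\R^{in+1}.
\]
Let $\bar\Phi$ be the standard Gaussian tail function and $h(y)=\{g:\ip gy>t\}$.
Let $\Pi_1,\dots,\Pi_m$ be independent Poisson processes, where $\Pi_i$ has intensity $\nu=(\lambda/\bar\Phi(t))\,\mathcal N(0,I_{in+1})$.
Define
\[
N_i=\{y:\Pi_i\cap h(y)=\emptyset\},\qquad K_0=\{z\in(B^n)^m: E_i(z)\in N_i\text{ for all }i\}.
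\]
The set $K_0$ is convex.
We write $p(z)=\Prb(z\in K_0)$ and $V_0=\int p=\E\vol K_0$, and call $z$ \emph{outer} if $u_0\le|z_j|\le1$ for all $j$.
\end{definition}

If $z$ is outer then $u_0\le|E_i(z)|\le1$.
Also $p\ge e^{-m\lambda}$ on $(B^n)^m$.

\begin{lemma}[Intensities of half-spaces]\label{lem:int}
Let $|y|,|y'|\le1$.
\begin{enumerate}
\item[(a)] $\nu(h(y))$ is an increasing function of $|y|^2$, with slope at most $\lambda t^2=n/1000$.
\item[(b)] If $|y-y'|\ge\theta/6$, then $\nu(h(y)\cap h(y'))\le\omega:=\lambda e^{-3\lambda}$.
\item[(c)] If $|y|\ge u_0$, there is a set $J(y)$ with $\nu(J(y))\ge\lambda/200$ that lies in $h(y'')$ whenever $|y''-y|\le d^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi$ be the standard Gaussian density.
For $s\ge1$ we have $s\le\phi(s)/\bar\Phi(s)\le2s$, and therefore
\begin{equation}\label{eq:tail}
e^{-(s^2-t^2)}\le\bar\Phi(s)/\bar\Phi(t)\le e^{-(s^2-t^2)/2}\qquad\text{for }s\ge t.
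\end{equation}
For (a), put $s=t/|y|$, so that $\nu(h(y))=\lambda\bar\Phi(s)/\bar\Phi(t)$.
The slope equals $\lambda s^3\phi(s)/(2t^2\bar\Phi(t))$, which is largest at $s=t$.

For (b), the intersection lies in $h((y+y')/2)$, and $|(y+y')/2|^2\le1-\theta^2/144$.
By \eqref{eq:tail}, its intensity is at most $\lambda e^{-\beta/288}\le\omega$.

For (c), take $J(y)=\{g:\ip gy>t+1/t,\ |g|\le d\}$.
The inclusion holds because $d^{-2}<1/t$.
Since $(t+1/t)^2/u_0^2-t^2\le5$ and $\nu(|g|>d)\le\lambda e^{-d}$, \eqref{eq:tail} gives $\nu(J(y))\ge\lambda(e^{-5}-e^{-d})$.
\end{proof}

\begin{lemma}[Volume and shape of the hidden body]\label{lem:vol}
With probability $1-o(1)$, we have $V_0/2\le\vol K_0\le2V_0$ and $K_0\supseteq d^{-2}B^d$.
The points of $K_0$ that are not outer have expected volume $o(V_0)$.
\end{lemma}
\begin{proof}
Let $z$ have density $p/V_0$.
By Lemma \ref{lem:int}(a) and the bound on the column sums of $\alpha$, the density of $z_j$ given the other blocks is proportional to a function $f(|z_j|)$ with
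\[
1\le f(u)\le e^{n(1-u^2)/1000}\le\min\{u^{-n/2},\,e^{n/1000}\}.
\]
The first bound gives $\Prb(|z_j|<u_0)\le2u_0^{n/2}\le2e^{-\beta/2}$, and a union bound over $j$ proves the last claim.
The second shows that, given the other blocks, $z_j$ lies in any fixed ball of radius $1/2$ with probability at most $e^{-n/2}$.

Let $z'$ be an independent copy of $z$.
If $|z_i-z_i'|>1/2$ then $|E_i(z)-E_i(z')|\ge\theta/6$.
Applying Lemma \ref{lem:int}(b) and conditioning on one block at a time,
\[
\frac{\E(\vol K_0)^2}{V_0^2}=\E\exp\sum_{i}\nu\big(h(E_i(z))\cap h(E_i(z'))\big)\le\big(e^\omega+e^{\lambda-n/2}\big)^m=1+o(1).
\]
Chebyshev's inequality now gives the volume bounds.

Finally, $|E_i(0)|^2\le1-1/H$ and $t^2/H\ge\beta$.
By \eqref{eq:tail}, the expected number of $g\in\Pi_i$ with $|g|>d$ or $\ip g{E_i(0)}>t-1/d$ is at most $\lambda(e^{-d}+e^{1-\beta/2})=o(1/m)$.
If there is no such $g$ for any $i$, then $d^{-2}B^d\subseteq K_0$, because each $E_i$ is $1$-Lipschitz.
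\end{proof}

\begin{lemma}[Isolated points are hard to find]\label{lem:query}
Let $Y$ be a finite set of points with $u_0\le|y|\le1$, any two of which are at distance at most $d^{-3}$ or more than $\theta/2$.
Suppose an algorithm accesses $\Pi_i$ only by testing at most $e^{\lambda/400}$ adaptively chosen points of the unit ball for membership in $N_i$.
Then it tests a point of $Y\cap N_i$ with probability at most $e^{1-\lambda/400}$.
\end{lemma}
\begin{proof}
Being within distance $d^{-3}$ is an equivalence relation on $Y$.
Choose a representative of each class, and say that a test \emph{touches} a class if it is within $\theta/6$ of the representative.
Each test touches at most one class.

Let a test at $q$ reveal all of $\Pi_i\cap h(q)$.
Given the history, $\Pi_i$ is still a Poisson process outside the revealed half-spaces.
Suppose the next test is the first to touch the class of the representative $y$.
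By Lemma \ref{lem:int}(b), the part of $J(y)\subseteq h(y)$ revealed so far has intensity at most $e^{\lambda/400}\omega\le1$.
Hence $\Pi_i\cap J(y)=\emptyset$ has conditional probability at most $e^{1-\lambda/200}$.
By Lemma \ref{lem:int}(c), the class can meet $N_i$ only on this event.
Summing over the tests proves the claim.
\end{proof}

\begin{definition}[The hard target]\label{def:hard}
Split $x\in\R^d$ into blocks $x_1,\dots,x_m\in\R^n$, and write $x_{<j}$ and $x_{\le j}$ for its prefixes.
Let $L=d^{100}$, and draw the following independently of each other and of $K_0$:
\begin{itemize}
\item scales $\delta_j=e^{-s_j}$, with $s_j$ a uniform integer in $(2jL,(2j+1)L]$;
\item matrices $A_j\in\R^{n\times(j-1)n}$, with density proportional to $\exp(-\|A_j\|_{\mathrm{HS}})$;
\item a centre $a$, uniform on $[\frac1{4d},1-\frac1{4d}]^d$, which has density at most $2$.
\end{itemize}
Define
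\[
z_j(x)=\delta_j^{-1}\big((x-a)_j+A_j(x-a)_{<j}\big),\qquad K=\{x:z(x)\in K_0\}.
\]
Let $\mathcal G$ be the event that $\|A_j\|_{\mathrm{HS}}\le d^3$ for all $j$, that $V_0/2\le\vol K_0\le2V_0$ and that $K_0\supseteq d^{-2}B^d$.
The hard target is the uniform distribution on $K$, where $K$ is drawn conditionally on $\mathcal G$.
\end{definition}

Since $\E\|A_j\|_{\mathrm{HS}}\le nd$, we have $\Prb(\mathcal G)=1-o(1)$.
Put $V=V_0\prod_j\delta_j^n$ and $\kappa=\lceil\log(1/V)\rceil$.
The integer $\kappa$ depends only on the scales and takes at most $d^{102}$ values.
On $\mathcal G$, every point of $K$ is within $(2d^3)^m\delta_1$ of $a$, so $K\subseteq[0,1]^d$ and Assumption \ref{ass} holds.
Also $\KL=D_\infty\le\kappa+1\le d^{102}$.

\begin{definition}[Masses, dominant codewords]
Let $\mathcal C\subset[0,1]^d$ be a finite set, whose elements we call codewords.
Put $\psi(u)=\min\{1,e^{-n(|u|-2)}\}$ and $W_i(x')=\prod_{j>i}\psi(z_j(x'))$.
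For $x\in\mathcal C$ with $z(x)\in(B^n)^m$, define
\[
M_i(\rho)=\sum_{x'\in\mathcal C:\ |(x'-x)_{\le i}|\le\rho}W_i(x'),\qquad \mu_i=M_i(d^{-7}\delta_i),\qquad \mu_0=M_0=\sum_{x'\in\mathcal C}W_0(x').
\]
A codeword $x'$ is \emph{$i$-close} to $x$ if $|E_i(z(x'))-E_i(z(x))|\le\theta$.
We call $x$ \emph{dominant at $i$} if the sum of $W_i(x')$ over the $i$-close codewords is less than $2\mu_i$.
\end{definition}

None of these notions depends on $\Pi_1,\dots,\Pi_m$.
When all $\|A_j\|_{\mathrm{HS}}\le d^3$, every $x'$ counted in $\mu_i$ satisfies
\begin{equation}\label{eq:tiny}
|z_j(x')-z_j(x)|\le2d^{-4}\qquad\text{for all }j\le i.
\end{equation}
In particular $\psi(z_i(x'))=1$, so that $\mu_0\ge\mu_1\ge\dots\ge\mu_m\ge1$.

\begin{lemma}[Dominant codewords are isolated]\label{lem:dom}
Suppose all $\|A_j\|_{\mathrm{HS}}\le d^3$, and that $x$ and $x'$ are dominant at $i$.
Then $|E_i(z(x))-E_i(z(x'))|$ is at most $d^{-3}$ or more than $\theta/2$.
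\end{lemma}
\begin{proof}
Suppose not.
By \eqref{eq:tiny}, the codewords counted in $\mu_i$ for $x$ and for $x'$ form disjoint sets, and all of them are $i$-close to both $x$ and $x'$.
So the one with the smaller $\mu_i$ is not dominant.
\end{proof}

In the next two lemmas we fix $\mathcal C$, a codeword $x$ and a point $\zeta\in(B^n)^m$.
The scales and matrices are random as in Definition \ref{def:hard}, without conditioning on $\mathcal G$, and $a$ is determined by $z(x)=\zeta$.
For a codeword $x'$ we write $v=x'-x$ and $y_j=(v_j+A_jv_{<j})/\delta_j$, so that $z_j(x')=\zeta_j+y_j$.

\begin{lemma}[Distant codewords are rarely close]\label{lem:rare}
Let $1\le k<i\le m$ and $\ell=i-k+1$.
Let $F_{k,i}$ be the sum of $W_i(x')$ over the codewords with
\begin{equation}\label{eq:F}
|v_{<k}|<\delta_k,\qquad|v_{\le k}|\ge\delta_{k+1},\qquad\sum_{j=k}^i|y_j|^2\le\theta_0^2\ell.
\end{equation}
Conditionally on everything except $A=(A_{k+1},\dots,A_i)$, we have $\E[F_{k,i}/M_{k-1}(\delta_k)]\le e^{-10n\ell}$.
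\end{lemma}
\begin{proof}
Group the codewords that satisfy the first two conditions by the values of $\lfloor\log_2|v_{<j}|\rfloor$ for $k<j\le i$.
For these $j$ we have $\delta_j\le|v_{<j}|\le\sqrt d$, so there are at most $d^{102(\ell-1)}\le e^{n(\ell-1)}$ groups.
The groups do not depend on $A$.
On each group, let $\pi_A$ be the probability distribution proportional to $W_{k-1}$.

The function $\log\psi$ is $n$-Lipschitz and $\psi(\zeta_j)=1$, so the third condition implies $W_i(x')\le e^{n\ell}W_{k-1}(x')$.
Every group is counted in $M_{k-1}(\delta_k)$.
With $y=(y_{k+1},\dots,y_i)$, this gives
\begin{equation}\label{eq:groups}
\frac{F_{k,i}}{M_{k-1}(\delta_k)}\le e^{n\ell}\sum_{\text{groups}}\ \sum_{x'}\pi_A(x')\,\one\{|y|^2\le\theta_0^2\ell\}.
\end{equation}
Fix $x'$ and $u=(u_{k+1},\dots,u_i)\in(B^n)^{\ell-1}$, and translate each $A_j$ by the rank-one matrix $\delta_ju_jv_{<j}^\top/|v_{<j}|^2$.
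This matrix has norm at most $1$, so the density of $A$ changes by a factor of at most $e^{\ell-1}$.
The translation moves $z_j(x')$ by $u_j$, and moves $z_j$ of every other codeword in the group by at most $2$.
So $\pi_A(x')$ changes by a factor of at most $e^{3n(\ell-1)}$.
Changing variables,
\[
\E\big[\pi_A(x')\one\{|y|^2\le\theta_0^2\ell\}\big]\le e^{4n(\ell-1)}\,\E\big[\pi_A(x')\one\{|y-u|^2\le\theta_0^2\ell\}\big].
\]
Now let $u$ be uniform.
We have $\ell\le2(\ell-1)$, $\vol B^N\le(2\pi e/N)^{N/2}$ and $\vol B^n\ge(2/\sqrt n)^n$.
Hence, for every $y$, the last indicator has mean at most $(5\theta_0)^{n(\ell-1)}$.
As $\pi_A$ sums to $1$ on each group, the expectation of \eqref{eq:groups} is at most $e^{n\ell}(5e^5\theta_0)^{n(\ell-1)}\le e^{-10n\ell}$.
\end{proof}

\begin{lemma}[A codeword is almost always dominant somewhere]\label{lem:somewhere}
The probability that all $\|A_j\|_{\mathrm{HS}}\le d^3$, that $\mu_0\le e^{3d}$ and that $x$ is dominant at no $i$ is at most $d^{-45m}$.
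\end{lemma}
\begin{proof}
Call the singleton $\{i\}$ \emph{lucky} if
\[
\tfrac32M_i(d^{-7}\delta_i)\le M_i(2d^3\delta_i)\le\exp(d^8).
\]
The function $M_i$ is non-decreasing, at least $1$, and determined by $(s_j,A_j)_{j>i}$.
As $s_i$ runs through a residue class modulo $\lceil\log(2d^{10})\rceil$, the intervals $[d^{-7}\delta_i,2d^3\delta_i]$ do not overlap.
So each class contains at most $d^8/\log(3/2)$ lucky values, and at most $d^9$ of the $L$ values of $s_i$ are lucky.

Call an interval $[k,i]$ of length $\ell\ge2$ \emph{lucky} if $F_{k,i}\ge e^{-9n\ell}M_{k-1}(\delta_k)$.
By Lemma \ref{lem:rare} and Markov's inequality, this has conditional probability at most $e^{-n\ell}$.

In both cases, the event that an interval $[k,i]$ of length $\ell$ is lucky is determined by $(s_j,A_j)_{j\ge k}$, and has probability at most $d^{-91\ell}$ given $(s_j,A_j)_{j>i}$.
These bounds therefore multiply over disjoint intervals.
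There are at most $3^m$ families of disjoint intervals.
So the probability that some disjoint lucky intervals have total length at least $m/2$ is at most $3^md^{-91m/2}\le d^{-45m}$.

It remains to find such intervals on the event in the statement.
Fix $i$.
Every $x'$ counted in $M_i(2d^3\delta_i)$ has $|y_j|\le3d^6$ for $j\le i$, so $M_i(2d^3\delta_i)\le e^{3d^7}\mu_0\le\exp(d^8)$.
By the choice of the weights $\alpha_{ij}$, every $i$-close codeword satisfies the third condition of \eqref{eq:F} for every $k\le i$.
There are two possibilities for such a codeword.
\begin{itemize}
\item If $|v_{<j}|<\delta_j$ for all $j\le i$, then $v_i=\delta_iy_i-A_iv_{<i}$ gives $|v_{\le i}|\le2d^3\delta_i$.
\item Otherwise, let $k+1\le i$ be the least $j$ with $|v_{<j}|\ge\delta_j$. Then the codeword is counted in $F_{k,i}$.
\end{itemize}
Since $x$ is not dominant at $i$, we obtain $2\mu_i\le M_i(2d^3\delta_i)+\sum_{k<i}F_{k,i}$.
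So either $\{i\}$ is lucky, or $F_{k,i}\ge\mu_i/(2m)$ for some $k<i$.
In the second case, either $[k,i]$ is lucky or
\begin{equation}\label{eq:heavy}
\mu_{k-1}\ge M_{k-1}(\delta_k)\ge e^{9n\ell}\mu_i/(2m)\ge e^{8n\ell}\mu_i.
\end{equation}
Thus every $i$ is the right end of an interval that is lucky or satisfies \eqref{eq:heavy}.
Starting from $i=m$, partition $\{1,\dots,m\}$ into such intervals.
Since $e^{3d}\ge\mu_0\ge\dots\ge\mu_m\ge1$, those satisfying \eqref{eq:heavy} have total length at most $3m/8$.
The others are lucky.
\end{proof}

\begin{theorem}[Runtime lower bound for all codes]\label{thm:lower}
There is $c>0$ such that the following holds for all integers $m\ge4$ and $d\ge2$ with $m\log m\le cd/\log^2d$.
There is a distribution over targets, each uniform on a convex body in $[0,1]^d$ with $\KL=D_\infty\le d^{102}$, such that every code with $D=d^{102}$ and average redundancy at most $m\log d$ has average runtime
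\[
\E[T]\ \ge\ \exp\left(c\sqrt{\frac d{m\log m}}\right).
\]
This holds even if the encoder is also given the centre, scales and matrices of Definition \ref{def:hard}.
With these, $Q$ can be sampled to total variation error $e^{-d}$ using $d^{\mathcal O(1)}$ evaluations.
\end{theorem}
\begin{proof}
We assume that $m$ divides $d$ and allow redundancy $1.1\,m\log d$.
The general case follows by padding the target with fewer than $m$ uniform coordinates.

On $\mathcal G$ we have $d^{-2}B^d\subseteq K_0\subseteq\sqrt m\,B^d$.
A convex body that lies between known concentric balls with polynomial ratio of radii can be sampled to error $\varepsilon$ with $\mathrm{poly}(d,\log(1/\varepsilon))$ membership tests \cite{dfk,lv}.
This proves the last claim.

Suppose now that $\E[T]\le e^{\lambda/800}$.
We derive a contradiction in three steps.

\emph{Step 1: the output comes from a small codebook.}
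Integrating over $a$ gives $\Prb(x\in K\mid s_1,\dots,s_m)\le2V\le2e^{1-\kappa}$ for every fixed $x$.
On $\mathcal G$ the output lies in $K$, so Kraft's inequality yields
\[
\Prb\big(\mathcal G,\ |\mathsf m|\le\kappa-u\big)\le\E\sum_{\mathsf m'}2e^{1-|\mathsf m'|-u}\le2e^{1-u}.
\]
Hence $\E[(\kappa-|\mathsf m|)^+\mid\mathcal G]\le6$, and so $\E[(|\mathsf m|-\kappa)^+\mid\mathcal G]\le1.1\,m\log d+7$.
Let $\mathcal C_\kappa$ be the set of decodings of messages of length at most $\kappa+12m\log d$, so that $|\mathcal C_\kappa|\le e^\kappa d^{12m}$.
Given $\mathcal G$, the output lies in $\mathcal C_\kappa$ with probability at least $9/10$.
By exactness and Lemma \ref{lem:vol}, its image under $z$ is outer with probability $1-o(1)$.

Stop the encoder after $10e^{\lambda/800}$ calls, replace its private samples by approximate ones, and let it test its own output.
The resulting algorithm can be run on any $K$, with a cap of $e^{\lambda/400}$ membership tests that is never reached on $\mathcal G$.
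We now drop the conditioning on $\mathcal G$.
With probability at least $4/5-o(1)$,
\begin{equation}\label{eq:success}
\text{the algorithm tests some }x\in\mathcal C_\kappa\cap K\text{ with }z(x)\text{ outer}.
\end{equation}
From here on we fix the shared randomness and define dominance using $\mathcal C=\mathcal C_\kappa$.

\emph{Step 2: dominant codewords are not found.}
Fix $i$ and condition on everything except $\Pi_i$, with all $\|A_j\|_{\mathrm{HS}}\le d^3$.
A membership test for $K$ then needs at most one test for $N_i$, at a point of the unit ball.
Let $Y$ be the set of points $E_i(z(x))$, where $x$ is dominant at $i$ and $z(x)$ is outer.
By Lemma \ref{lem:dom}, Lemma \ref{lem:query} applies to $Y$.
So \eqref{eq:success} holds with a codeword that is dominant at some $i$ with probability at most $me^{1-\lambda/400}+o(1)=o(1)$.

\emph{Step 3: no other codeword lies in $K$.}
We have $\int\psi\le e^{2n}\vol B^n$ and $V_0\ge e^{-m\lambda}(\vol B^n)^m$.
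Integrating over $a$ gives $\E\mu_0\le2e\,d^{12m}e^{m\lambda+2d}$, so $\mu_0\le e^{3d}$ with probability $1-o(1)$.

Fix a value $\kappa_0$ of $\kappa$ and a codeword $x\in\mathcal C_{\kappa_0}$.
Let $\mathcal B$ be the event in Lemma \ref{lem:somewhere}, and write $\mathcal B_\zeta$ for it when $z(x)=\zeta$.
Changing variables from $a$ to $\zeta$, and using that $K_0$ is independent of the scales and matrices,
\[
\Prb(\kappa=\kappa_0,\ x\in K,\ \mathcal B)\le2\int p(\zeta)\,\E\Big[\one\{\kappa=\kappa_0\}\,\one_{\mathcal B_\zeta}\prod_j\delta_j^n\Big]d\zeta\le2e^{1-\kappa_0}d^{-45m}.
\]
The sum over $x$ and $\kappa_0$ is at most $2e\,d^{102-33m}=o(1)$, since $m\ge4$.
So with probability $1-o(1)$, every codeword in $K$ is dominant at some $i$.

By Steps 2 and 3, \eqref{eq:success} has probability $o(1)$, which contradicts Step 1.
Therefore $\E[T]>e^{\lambda/800}$, and $\lambda\ge c\sqrt{d/(m\log m)}$.
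\end{proof}

\section*{Proof of the upper bounds on the runtime}

The encoder will learn a set, called an envelope, that contains most of a superlevel set and is not much larger.
It then evaluates the ratio only at proposals in the envelope.

A convex body $K$ is \emph{isotropic} if a uniform point $X\in K$ has mean zero and identity covariance.
We write $\|\cdot\|_K$ for its gauge, and $G,G'$ for independent standard Gaussian vectors in $\R^d$.
We use four known results.
\begin{enumerate}
\item[(F1)] If $K$ is isotropic, then $B^d\subseteq K\subseteq(d+1)B^d$ \cite{kls}, and every one-dimensional marginal of $X$ has density at most $1$ \cite{lvgeom}.
\item[(F2)] If $\nabla^2f_0\preceq b_0I$ and $\nabla^2f_1\succeq b_1I$, then the Brenier map from the density $e^{-f_0}$ to the density $e^{-f_1}$ is $\sqrt{b_0/b_1}$-Lipschitz \cite{caffarelli}. It is smooth if $f_0$ and $f_1$ are smooth on $\R^d$ \cite{cef}.
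\item[(F3)] Let $K$ be isotropic and $\Sigma_s=\mathrm{Cov}(X\mid\sqrt sX+G)$. Then $\|\Sigma_s\|\le1/s$. For an absolute $c_0\in(0,1]$ and all $s\le c_0/\log^2d$, we have $\Prb(\|\Sigma_s\|\ge2)\le e^{-c_0/s}$ \cite[Theorem 61]{kl}.
\item[(F4)] If $K$ is isotropic, then $\E\|G\|_K\le C\log d$ \cite[Corollary 1.6]{bk}.
\end{enumerate}
In Lemmas \ref{lem:tilt}--\ref{lem:learn}, $d$ is sufficiently large, $\tau=c_0/\log^2d$ and $\Lambda=\tau^{-1/2}$.

\begin{lemma}[Brenier maps of tilted measures]\label{lem:tilt}
Let $\nabla\varphi_y$ be the Brenier map from $\mathcal N(0,I)$ to the density proportional to $e^{\ip yx-\tau|x|^2/2}$ on a convex body $K$.
Then $\nabla\varphi_y$ is $\Lambda$-Lipschitz, and for all $g,\tilde g,y,\tilde y$,
\begin{equation}\label{eq:mono}
\ip{\nabla\varphi_y(g)-\nabla\varphi_{\tilde y}(\tilde g)}{g-\tilde g}\ge-\tfrac12\Lambda^3|y-\tilde y|^2.
\end{equation}
\end{lemma}
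\begin{proof}
First take targets proportional to $e^{\ip yx-f(x)}$, with $f$ smooth and $\nabla^2f\succeq\tau I$ bounded.
Normalise $\varphi=\varphi_y$ and $\tilde\varphi=\varphi_{\tilde y}$ to have minimum $0$.
By (F2), applied to the maps and their inverses, the Hessians $\mathsf H,\tilde{\mathsf H}$ are smooth, at most $\Lambda I$, and uniformly positive definite.
Write $x=\nabla\varphi(g)$, $\tilde x=\nabla\tilde\varphi(\tilde g)$, $u=g-\tilde g$ and $v=x-\tilde x$.

For $\varepsilon>0$, the function $\ip uv+\varepsilon(\varphi(g)^2+\tilde\varphi(\tilde g)^2)$ attains its minimum, because the penalty grows quartically.
At the minimiser,
\begin{equation}\label{eq:first}
\mathsf Hu=-v-2\varepsilon\varphi x,\qquad\tilde{\mathsf H}u=-v+2\varepsilon\tilde\varphi\tilde x.
\end{equation}
Consider the matrices
\[
\begin{pmatrix}2\mathsf H+\partial_u\mathsf H&-\mathsf H-\tilde{\mathsf H}\\-\mathsf H-\tilde{\mathsf H}&2\tilde{\mathsf H}-\partial_u\tilde{\mathsf H}\end{pmatrix}
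\quad\text{and}\quad
\begin{pmatrix}\mathsf H^{-1}&2(\mathsf H+\tilde{\mathsf H})^{-1}\\2(\mathsf H+\tilde{\mathsf H})^{-1}&\tilde{\mathsf H}^{-1}\end{pmatrix}.
\]
The first is the Hessian of $\ip uv$.
The second is positive semidefinite, as one sees by diagonalising $\mathsf H$ and $\tilde{\mathsf H}$ with a common congruence.
Their inner product is $\partial_u\log\det\mathsf H-\partial_u\log\det\tilde{\mathsf H}$.
At the minimiser, this is non-negative once the Hessian of the penalty is included.

By change of variables, $\log\det\mathsf H=f(x)-\ip yx-|g|^2/2+\text{const}$, and similarly for $\tilde{\mathsf H}$.
Differentiating these identities along $u$ and using \eqref{eq:first}, we obtain
\[
|u|^2+\ip{\nabla f(x)-\nabla f(\tilde x)}v\le\ip{y-\tilde y}v+2\varepsilon(q+\tilde q),
\]
where $q=\varphi\,(d-\ip{\nabla f(x)-y}x)+\ip x{\mathsf H^{-1}x}$ and $\tilde q$ is defined likewise.
The function $q$ is bounded above, since its first term tends to $-\infty$ quartically in $|g|$ and its second grows quadratically.
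The same holds for $\tilde q$.
Strong convexity of $f$ now gives
\[
\sqrt{2\tau}\,|\ip uv|\le|u|^2+\frac\tau2|v|^2\le\frac{|y-\tilde y|^2}{2\tau}+\mathcal O(\varepsilon).
\]
This bounds the minimum from below, and letting $\varepsilon\to0$ proves \eqref{eq:mono}.

Finally, let $f$ be $\tau|x|^2/2$ plus a fine mollification of $N\dist(x,K)^2$, and let $N\to\infty$.
The maps are uniformly Lipschitz and their targets converge, so a subsequence converges locally uniformly.
By uniqueness, the limit is the Brenier map in the statement.
\end{proof}

\begin{lemma}[A Gaussian representation]\label{lem:rep}
Let $K$ be isotropic.
There is a Lipschitz map $\Gamma:\R^d\times\R^d\to K$ such that $\Gamma(G,G')$ is uniform on $K$ and the following holds almost everywhere.
The matrix $\mathsf H=\partial_g\Gamma(g,g')$ is symmetric with $0\preceq\mathsf H\preceq\Lambda I$, and the full Jacobian $\mathsf J$ satisfies
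\[
\mathsf J\mathsf J^\top\preceq7\Lambda\mathsf H+\xi I,\qquad\text{where }\xi\ge0\text{ and }\E\xi\le d^{-20}.
\]
\end{lemma}
\begin{proof}
The law of $bX+G$ evolves in $b$ along the smooth Lipschitz velocity field $\E[X\mid bX+G=\cdot\,]$.
The Jacobian of this field is $b$ times the conditional covariance.
Let $\Psi$ be its flow from $b=0$ to $b=\sqrt\tau$.
Then $\Psi(G')$ has the law of $\sqrt\tau X+G$, and $\|\nabla\Psi(G')\|^2\le\exp\int_0^\tau\|\Sigma_s\|\,ds$, where each $\Sigma_s$ has the law in (F3).
By Jensen's inequality and (F3),
\begin{equation}\label{eq:flow}
\E\|\nabla\Psi(G')\|^{2\log^2d}\le\frac1\tau\int_0^\tau\E e^{c_0\|\Sigma_s\|}\,ds\le e^{2c_0}+1\le9.
\end{equation}
Given $\tau X+\sqrt\tau G=y$, the point $X$ has the tilted density of Lemma \ref{lem:tilt}.
So $\Gamma(g,g')=\nabla\varphi_{\sqrt\tau\Psi(g')}(g)$ has the required law.

Put $v=\nabla\varphi_y(g)-\nabla\varphi_{\tilde y}(g)$ and take $\tilde g=g+v/(2\Lambda)$ in \eqref{eq:mono}.
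This gives $|v|^2\le2\Lambda^4|y-\tilde y|^2$, so $\nabla\varphi_y(g)$ is jointly Lipschitz.
Where it is differentiable, let $\mathsf D$ be its derivative in $y$.
Then \eqref{eq:mono} gives $\ip{\mathsf Hu+\mathsf D\eta}u\ge-\Lambda^3|\eta|^2/2$ for all $u$ and $\eta$.
Choosing $\eta=-\mathsf D^\top u/\Lambda^3$ yields $\mathsf D\mathsf D^\top\preceq2\Lambda^3\mathsf H$.
Therefore
\[
\mathsf J\mathsf J^\top\preceq\mathsf H^2+\tau\|\nabla\Psi\|^2\,\mathsf D\mathsf D^\top\preceq(1+2\|\nabla\Psi\|^2)\Lambda\mathsf H.
\]
Take $\xi=2\Lambda^2\|\nabla\Psi\|^2\,\one\{\|\nabla\Psi\|^2>e\}$.
By \eqref{eq:flow}, $\E\xi\le18\Lambda^2e^{1-\log^2d}\le d^{-20}$.
\end{proof}

\begin{lemma}[A finite family of envelopes]\label{lem:family}
There is a family $\mathcal U$ of dilates of isotropic bodies, by factors at least $1$, with $\log|\mathcal U|\le\exp(C\sqrt d\log^2d)$ and the following property.
For every isotropic $K$, some $U\in\mathcal U$ satisfies
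\[
\Prb(X\notin U)\le3d^{-6}\qquad\text{and}\qquad\vol U\le\exp(C\sqrt d\log^2d)\vol K.
\]
\end{lemma}
\begin{proof}
Let $O_s$ be the Ornstein--Uhlenbeck semigroup on $\R^{2d}$.
Put $\sigma=d^{-1/2}$, $b=7\Lambda$ and $X_s=O_s\Gamma(G,G')+bsG$.
The Jacobian of $O_s\Gamma$ is $\mathsf J_s=e^{-s}O_s\mathsf J$, and its first block is $\mathsf H_s=e^{-s}O_s\mathsf H$.
By Lemma \ref{lem:rep} and Jensen's inequality, $\mathsf J_s\mathsf J_s^\top\preceq b\mathsf H_s+(O_s\xi)I$.
For smooth $F$ with $0\preceq\nabla^2F\preceq2I$, Gaussian integration by parts gives
\[
\frac{\partial}{\partial s}\E F(X_s)=\E\tr\Big[\nabla^2F(X_s)\big(b\mathsf H_s-\mathsf J_s\mathsf J_s^\top+bs(bI-\mathsf H_s)\big)\Big]\ge-2d\,\E\xi.
\]
After mollification this applies to $F=\dist(\cdot,U_0)^2$ for any convex set $U_0$, and so
\begin{equation}\label{eq:order}
\E\dist(X,U_0)^2\le\E\dist(X_\sigma,U_0)^2+2d^{-19}.
\end{equation}

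The map $\Gamma$ has $L^2$ norm $\sqrt d$.
Hence $O_\sigma\Gamma$ is within $d^{-5}$ in $L^2$ of its Hermite truncation at degree $k=\lceil6\sqrt d\log d\rceil$.
These truncations lie in a ball of radius $\sqrt d$ in a space of dimension at most $d(2d+1)^k$.
Classify isotropic bodies by $\lfloor\log\vol K\rfloor$ and by the nearest point to the truncation in a $d^{-5}$-net of this ball.
By (F1) and the volume bound for nets, the logarithm of the number of classes is at most $\exp(C\sqrt d\log^2d)$.

Choose a representative $K'$, with map $\Gamma'$, of the class of $K$.
Then $O_\sigma\Gamma$ is within $d^{-4}$ of $O_\sigma\Gamma'$ in $L^2$, and $O_\sigma\Gamma'$ takes values in $K'$ by convexity.
The gauge of $K'$ is $1$-Lipschitz by (F1).
By (F4) and Gaussian concentration, there is $R=C\log d$ with $\E\dist(G,RK')^2\le d^{-20}$.
Applying \eqref{eq:order} with $U_0=(1+b\sigma R)K'$ gives $\E\dist(X,U_0)^2\le3d^{-8}$.

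The set $U=(1+b\sigma R+1/d)K'$ contains $U_0+B^d/d$, so Markov's inequality gives $\Prb(X\notin U)\le3d^{-6}$.
Its volume is at most $e^{b\sigma Rd+2}\vol K$.
Let $\mathcal U$ consist of these sets, one for each class.
\end{proof}

\begin{lemma}[Learning an envelope]\label{lem:learn}
Let $M=\lceil\exp(C\sqrt d\log^2d)\rceil$ with $C$ large enough.
From $M$ uniform samples of an unknown convex body $S$, one can choose a set $U$ such that, with probability at least $1-2d^{-2}$,
\[
\vol(S\setminus U)\le d^{-2}\vol S\qquad\text{and}\qquad\vol U\le M\vol S.
\]
\end{lemma}
\begin{proof}
Normalise $S$ by the empirical mean and covariance of $d^{20}$ samples.
By (F1) and Chebyshev's inequality, with probability at least $1-d^{-2}$ it then has the form $\mathsf AK+b$, with $K$ isotropic and $\|\mathsf A-I\|,|b|\le d^{-3}$.
By (F1), $\mathsf AU+b\subseteq(1+1/d)U$ for each $U\in\mathcal U$.

Among the sets $(1+1/d)U$, choose one of least volume that misses at most a fraction $d^{-2}/2$ of the remaining samples, or the empty set if there is none.
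By Hoeffding's inequality, $Cd^4\log(d|\mathcal U|)$ samples estimate all these fractions to within $d^{-2}/4$, with probability at least $1-d^{-2}$.
In that case the set supplied by Lemma \ref{lem:family} qualifies, and both claims follow.
\end{proof}

\begin{definition}[The envelope code]
The shared randomness consists of two independent i.i.d.\ sequences $(Y_k)$ and $(Y_k')$ with law $P$.
The message is one bit that names a sequence, followed by an index in the Elias delta code \cite{elias}.
The decoder outputs the indexed point.
The encoder proceeds as follows.
\begin{enumerate}
\item Draw $X\sim Q$, then draw $\gamma$ uniformly from $[0,r(X)/\rmax]$. Put $S=S(\gamma)$ and $w=w(\gamma)$.
\item If $\gamma<e^{-D}$, send the first index $k$ with $Y_k\in S$ and stop.
\item Generate uniform samples of $S$ by drawing $X'\sim Q$ and keeping it with probability $\one\{X'\in S\}\,\gamma\rmax/r(X')$. Use $M$ of them to choose $U$ as in Lemma \ref{lem:learn}. Let $\Sigma$ be the convex hull of $d+1$ further samples, and put $B=(\Sigma-\Sigma)/(d(d+1))$.
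\item If $X\in U$, evaluate the ratio at the first $M^2$ points $Y_k$ that lie in $U$. If one of them lies in $S$, send the first such index and stop.
\item Let $J$ be whichever of $U$ and its complement contains $X$, and draw $Z$ uniformly from $X+B$. Evaluate the ratio at the points $Y_k'$ in $J\cap(Z+B)$ until one lies in $S$, and send its index.
\end{enumerate}
The \emph{simple code} is the same, except that it sets $U=\emptyset$ instead of learning it.
\end{definition}

\begin{theorem}[Runtime upper bounds]\label{thm:upper}
Under Assumption \ref{ass}, in every dimension there is a code with
\[
\Delta\le3\log(\KL+2)+C\qquad\text{and}\qquad\E[T]\le(D+1)\exp\big(C\sqrt d\log^2(d+1)\big).
\]
There is also a code with $\Delta\le3\log(\KL+2)+Cd\log(d+1)$ and $\E[T]\le Cd(D+1)$.
\end{theorem}
\begin{proof}
We prove the first claim for the envelope code and large $d$, and the second for the simple code and all $d$.
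For bounded $d$, the second claim implies the first.

\emph{Exactness.}
The level $\gamma$ has density $\rmax w(\gamma)$, and given $\gamma$ the point $X$ is uniform on $S$.
It suffices to show that the output is also uniform on $S$.
This is clear in step 2.
Otherwise, condition on $U$, $B$, $J$, and on whether one of the first $M^2$ points $Y_k\in U$ lies in $S$.
These determine which step sends the message, and given them $X$ is uniform on $S\cap J$.
Step 4 outputs a uniform point of $S\cap J$.
Step 5 outputs a uniform point of $\Omega=S\cap J\cap(Z+B)$, which is the conditional law of $X$ given $Z$ because $B=-B$.
In both cases the output has the same conditional law as $X$.

\emph{The cost of step 5.}
Let $x_0$ be the centroid of $\Sigma$.
Then $\Sigma-\Sigma\subseteq(d+1)(\Sigma-x_0)$, so $B\subseteq(S-x_0)/d$ and $\vol(S+B)\le ew$.
Let $N'$ be the first index with $Y'_{N'}\in\Omega$, defined whether or not step 5 is reached.
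The pair $(J,Z)$ has density $\vol\Omega/(w\vol B)$, supported on $Z\in S+B$.
Hence
\begin{equation}\label{eq:fallback}
\E[N'\mid\gamma,U,B]=\E[1/\vol\Omega\mid\gamma,U,B]\le2e/\vol B,
\end{equation}
and step 5 makes at most $\E[\vol B/\vol\Omega]\le2e$ calls on average.

We also have $\E[\log(w/\vol B)\mid\gamma]\le Cd\log(d+1)$.
To see this, put $S$ in isotropic position, where $\vol S\le(2d+2)^d$.
Then $d!\vol\Sigma$ is the product of the distances from each vertex to the affine hull of the earlier ones.
By (F1), each distance is below $u$ with probability at most $2u$, so its logarithm has mean at least $-2$.

\emph{Runtime.}
Step 2 makes $1/w$ calls on average, and so contributes $\int_0^{e^{-D}}\rmax\,d\gamma\le1$.
In step 3, a draw is kept with probability $\gamma\rmax w$.
So the mean number of draws per uniform sample is
\[
\int_{e^{-D}}^1\frac{\rmax w(\gamma)}{\gamma\rmax w(\gamma)}\,d\gamma\le D.
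\]
Step 4 makes at most $M^2$ calls.
Both runtime bounds follow.

\emph{Codelength.}
Let $N$ be the index sent, and condition on $\gamma$.
In step 2, $\E\log(Nw)\le0$ by Jensen's inequality.
Otherwise, let $N_1$ be the first index with $Y_{N_1}\in S\cap U$.
Step 4 contributes at most $\E[N_1w\,\one\{X\in U\}]\le1$ to $\E\log(Nw)$.
Let $\rho$ be the probability of reaching step 5, an event independent of $B$.
By \eqref{eq:fallback} and Jensen's inequality, step 5 contributes at most
\[
\rho\,\E\log\frac{2ew}{\rho\vol B}\le1+C\rho\,d\log(d+1).
\]
For the envelope code, Lemma \ref{lem:learn} gives $\rho\le3d^{-2}+(1-1/(2M))^{M^2}\le4d^{-2}$.
So $\E\log(Nw)\le C$ for the envelope code, and $\E\log(Nw)\le Cd\log(d+1)$ for the simple code.

Finally, $\E\log(1/w(\gamma))$ is the channel simulation divergence, which is at most $\KL+\log(\KL+1)+C$ \cite{goc}.
The message has length at most $\log N+2\log(1+\log N)+C$, and Jensen's inequality gives both redundancy bounds.
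\end{proof}

\begin{theorem}[The cost of unimodal relative entropy coding]
Fix $k\ge1$ and let $d$ be large.
Consider codes for the targets in Assumption \ref{ass} with $D_\infty\le D=d^{102}$, and measure $\Delta$ and $\E[T]$ in the worst case.
There is $c_k>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Every code with $\Delta\le k\log(\KL+2)$ has $\E[T]\ge\exp(c_k\sqrt d)$. Some code with $\Delta\le C\log(\KL+2)$ has $\E[T]\le\exp(C\sqrt d\log^2d)$.
\item[(b)] Every code with $\E[T]\le d^k$ has $\Delta\ge c_kd/\log^2d$. Some code with $\E[T]\le d^C$ has $\Delta\le Cd\log d$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{thm:upper}.
For the lower bounds, apply Theorem \ref{thm:lower} with $m=\lceil103k\rceil$ in (a), and with $m=\lceil c_kd/\log^3d\rceil$ for a sufficiently small $c_k$ in (b).
\end{proof}

\end{document}
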